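\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\lx}{\ell_{\mathrm{xent}}}
\newcommand{\lT}{\ell_{\cT}}
\newcommand{\pT}{p_{\cT}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{Language Models Solve Natural Tasks\\ Despite the Softmax Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
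Saunshi, Malladi and Arora showed that a softmax language model that is $\epsilon$-optimal in cross-entropy solves a natural classification task with $O(\sqrt\epsilon)$ additional loss, provided the task lies in the span of the word embeddings. This span has dimension at most the width $d$ of the model, which is far below the vocabulary size $V$. We study two questions about their theorem: (1) What is the true dependence on $\epsilon$? (2) Is the span condition needed when the word embeddings are also trained? For (1), we determine the worst-case hinge loss exactly. It is linear in $\epsilon$ for separable tasks. For (2), we show that for every language and all but $(\log V)/\epsilon$ widths, a model that is $\epsilon$-optimal for its width solves \emph{every} natural task. This holds even when all models of that width are far from the true distribution. For tasks of margin $1/B$ and constant distribution shift, we prove that the worst-case number of failing widths is $\Theta(B^2\log(V/B^2))$. For models whose logits have moderate range, we give a guarantee at every width.
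\end{abstract}

\section{Introduction}\label{sec:intro}

A language model is trained to predict the next word, and its predictions turn out to be useful for classifying text. \citet{sma}, henceforth SMA, explained this through \emph{natural tasks}. A task is $(\tau,B)$-natural if a linear function of the true next-word probabilities, with weights bounded by $B$, solves it with loss $\tau$. Their main theorem concerns a softmax model whose cross-entropy is within $\epsilon$ of the best possible for its word embeddings $\Phi\in\R^{d\times V}$. It bounds the downstream loss by
\begin{equation}\label{eq:sma}
\tau+\sqrt{2B^2\epsilon/\gamma},
\end{equation}
where $\gamma$ measures how well the pretraining text covers the task.

The theorem requires the weight vector of the task to lie in the row span of $\Phi$. A task as simple as comparing the probabilities of two given words need not satisfy this. SMA argue informally that good embeddings should nearly span the tasks of interest, and they leave the analysis of optimal embeddings open. They also give a bound without the span condition, but there $\epsilon$ is measured against the true distribution. That error can remain constant until $d$ is proportional to $V$. This leads us to ask: \emph{(a) how much does a cross-entropy gap of $\epsilon$ really cost downstream, and (b) does training the embeddings give a guarantee for natural tasks outside their span?} We answer both questions for the ordinary cross-entropy objective, with no assumption on the language.

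Section~\ref{sec:lm} fixes notation and introduces the gain $g_d$ in optimal cross-entropy from one more dimension. Section~\ref{sec:tasks} recalls natural tasks and describes two obstacles to removing the span condition. Section~\ref{sec:main} contains the main results. Under the hypotheses of SMA, Theorem~\ref{thm:exact} sharpens \eqref{eq:sma} for the hinge and logistic losses and finds the exact worst case for the hinge loss. Theorem~\ref{thm:main} treats a model that is $\epsilon$-optimal among all models of width $d$. On every $(\tau,B)$-natural task, its output probabilities achieve loss at most
\[
\tau+\sqrt{\tau\kappa}+\kappa,\qquad\text{where}\quad
\kappa=\frac{2B^2(\epsilon+g_d)}{\gamma}
\quad\text{and}\quad \sum_{d\ge1}g_d\le\log V .
\]
Theorem~\ref{thm:lower} shows that the resulting count of exceptional widths is optimal up to a constant factor when $\gamma$ is constant. Section~\ref{sec:ext} gives a bound for every width, in which $R^2/d$ takes the place of $g_d$ and $R$ measures the range of the logits.

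\subsection{Related work}

\textbf{From pretraining loss to downstream tasks:}
The closest work is SMA, whose definitions we adopt. Later analyses use different hypotheses. \citet{wei} assume that text comes from a hidden Markov model. \citet{wu} show that transfer can fail in a log-linear model, and recover it from an ``anchor vector'' and conditions on the task. \citet{wang} studies embeddings and linear probes when the model is close to the true distribution and regularity conditions hold. \citet{liu} and \citet{chen} study flatness and coverage as predictors of downstream success. To our knowledge, no later work sharpens \eqref{eq:sma} under its own hypotheses, or removes the span condition for natural tasks without paying the full approximation error.

\textbf{The softmax bottleneck:}
\citet{yang} observed that a narrow softmax cannot represent a language whose log-probabilities have high rank. \citet{godey} note that width two is nevertheless enough to represent the probability of the most likely word. Our results describe what cross-entropy minimizers get right when the bottleneck is present.

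\textbf{Related techniques:}
The telescoping argument that excludes a few unlucky model sizes is due to \citet{blasiok}. They use it to obtain multicalibration against auditors of bounded size, and they prove a matching lower bound for juntas. We apply it to softmax width, where an arbitrary natural task costs a single dimension. Correcting a language model by an exponential tilt appears in \citet{braverman} and underlies the softmax Pinsker inequality of SMA. Bounds of the shape $\tau+\sqrt{\tau\kappa}+\kappa$ are familiar from self-bounding losses \citep{srebro}.

Our lower bound uses geometrically weighted blocks, as \citet{doba} do for sparse recovery. Its entropy estimate is a finite form of the bound on the projection entropy of a self-similar measure \citep{feng}. The order $B^2\log(V/B^2)$ is known for recovering a vector from linear measurements \citep{garnaev}; see \citet{knw} and \citet{kw} for randomized measurements. We claim no new result about sketching. Our contribution there is the lower bound for classification with nearly optimal language models.

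\section{Language models and optimal cross-entropy}\label{sec:lm}

Let $\cS$ be a finite or countable set of contexts and $\cW$ a vocabulary of $V\ge2$ words. A \emph{language} consists of a distribution $p_L$ on $\cS$ and a next-word distribution $p^*_s$ for each context $s$. We view distributions on $\cW$ as vectors in $\R^V$. Logarithms are natural, and $\E_s$ denotes expectation over $s\sim p_L$. We write $I_L\le\log V$ for the mutual information between a context and its next word.

\subsection{Softmax models}

Let $\CE(q,p)=-\sum_w q(w)\log p(w)$. A model $p=\{p_s\}$ has loss $\lx(p)=\E_s\CE(p^*_s,p_s)$, and the smallest possible loss is $\ell^*=\lx(p^*)$.

A softmax model of \emph{width} $d$ consists of a feature map $f:\cS\to\R^d$ and a matrix $\Phi\in\R^{d\times V}$ with columns $\phi_w$. On context $s$ it predicts $p_{f(s)}$, where $p_\theta(w)\propto e^{\theta^\top\phi_w}$. We denote its loss by $\lx(f,\Phi)$ and the map $s\mapsto p_{f(s)}$ by $p_f$. SMA call $\Phi p_f$ the \emph{conditional mean features}. As in their analysis, $f$ may be any function. The optimal losses for fixed embeddings and for fixed width are
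\[
\ell^*(\Phi)=\inf_f\lx(f,\Phi)=\E_s\inf_\theta\CE(p^*_s,p_\theta),
\qquad
\ell^*_d=\inf_{\Phi\in\R^{d\times V}}\ell^*(\Phi).
\]

\subsection{The gain from one more dimension}

The approximation error $\ell^*_d-\ell^*$ may be large. Our guarantees depend only on its decrement
\[
g_d=\ell^*_d-\ell^*_{d+1}\ge0,
\]
which is small at most widths.

\begin{prop}[Few widths have a large gain]\label{prop:gain}
Every language satisfies $\sum_{d\ge1}g_d\le I_L$. For $\eta>0$, the number of widths with $g_d>\eta$ is at most
\[
M(\eta)=\eta^{-1}\min\{I_L,\ 1+\log(1+\eta V)\}.
\]
\end{prop}

\section{Natural tasks and the span condition}\label{sec:tasks}

\subsection{Natural tasks}

A task $\cT$ is a distribution $\pT$ on pairs $(s,y)\in\cS\times\{\pm1\}$. We also write $\pT$ for its marginal on contexts. Unless stated otherwise, $\ell$ is the hinge loss $\ell(z)=(1-z)_+$ or the logistic loss $\ell(z)=\log(1+e^{-z})$. The loss of a feature map $h:\cS\to\R^D$ is
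\[
\lT(h)=\inf_{a\in\R^D}\E_{\pT}\,\ell\big(y\,a^\top h(s)\big).
\]

\begin{definition}[SMA]
A task is \emph{$(\tau,B)$-natural} if some $v\in\R^V$ with $\|v\|_\infty\le B$ satisfies $\E_{\pT}\ell(y\,v^\top p^*_s)\le\tau$. We call $v$ a \emph{witness}. The task is $(\tau,B)$-natural \emph{w.r.t.\ $\Phi$} if it has a witness in the row span of $\Phi$.
\end{definition}

Let $\gamma$ be the largest number such that $p_L(s)\ge\gamma\,\pT(s)$ for all $s$. We assume $\gamma>0$ and $B>0$. Theorem~4.2 of SMA states that \eqref{eq:sma} bounds $\lT(\Phi p_f)$ when $\lx(f,\Phi)\le\ell^*(\Phi)+\epsilon$ and the task is $(\tau,B)$-natural w.r.t.\ $\Phi$. Their Theorem~4.1 states that \eqref{eq:sma} bounds $\lT(p)$ when $\lx(p)\le\ell^*+\epsilon$ and the task is $(\tau,B)$-natural.

\subsection{Two obstacles}

One might try to cover all natural tasks by showing that $\ell^*_d-\ell^*$ is small, or by showing that optimal embeddings make every natural task natural w.r.t.\ $\Phi$. Both statements are false in general.

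\begin{prop}\label{prop:obstacles}
(a) For any $n$, any language can be extended to one with $2n$ times as many words, such that $I_L$ grows by $\log2$, every natural task keeps its parameters $\tau,B,\gamma$, and $\ell^*_d-\ell^*\ge\frac18\log2$ for all $d\le n/100$.

(b) For every $V$ there is a language with $\ell^*_2=\ell^*$ that has the following property for the hinge loss. For every $h:\cS\to\R^d$ with $d\le V/100$, some $(0,1)$-natural task with $\gamma=1$ has $\lT(h)\ge1/4$.
\end{prop}

In (a), the additive term in Theorem~4.1 of SMA exceeds $0.4B$ at all widths up to $n/100$, whereas $M(\eta)$ stays bounded as $n$ grows. By (b), no guarantee for all natural tasks can hold for linear classifiers on $f$ or on $\Phi p_f$. We therefore state such guarantees for the output probabilities $p_f$.

\section{Guarantees on natural tasks}\label{sec:main}

Let $\Psi(\tau,\kappa)$ be the largest solution of $L=\tau+\sqrt{\kappa L}$. Explicitly,
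\[
\Psi(\tau,\kappa)=\Big(\tfrac12\sqrt\kappa+\sqrt{\tau+\kappa/4}\Big)^2\le\tau+\sqrt{\tau\kappa}+\kappa .
\]
If $\kappa>0$ and $\tau+\sqrt\kappa<1$, then $\Psi<1$, and hence $\Psi=\tau+\sqrt{\kappa\Psi}<\tau+\sqrt\kappa$. The zero classifier has loss at most $1$. So $\Psi(\tau,2B^2\epsilon/\gamma)$ is strictly smaller than \eqref{eq:sma} whenever $\epsilon>0$ and \eqref{eq:sma} is informative.

\subsection{Fixed word embeddings}

We begin with the hypotheses of SMA. Define $K(x)=\sup_{t\in\R}(tx-\log\cosh t)$. For $|x|\le1$ this equals $\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$, the KL divergence of a random sign with mean $x$ from a uniform sign.

\begin{theorem}\label{thm:exact}
Let $\epsilon>0$, and consider either of the following settings.
\begin{enumerate}
\item[(i)] $\lx(p)\le\ell^*+\epsilon$, the task is $(\tau,B)$-natural, and $L=\lT(p)$.
\item[(ii)] $\lx(f,\Phi)\le\ell^*(\Phi)+\epsilon$, the task is $(\tau,B)$-natural w.r.t.\ $\Phi$, and $L=\lT(\Phi p_f)$.
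\end{enumerate}
Then $L\le\Psi(\tau,2B^2\epsilon/\gamma)$. For the hinge loss with $0\le\tau<1$, $B>1$ and $0<\gamma\le1$, the maximum of $L$ over all languages, models and tasks is, in each setting, exactly
\[
L^{\max}=\max\Big\{x\in(\tau,1]:\ x\,K\Big(\frac{x-\tau}{Bx}\Big)\le\frac\epsilon\gamma\Big\}.
\]
\end{theorem}

For $\tau=0$ the worst case is $\min\{1,\epsilon/(\gamma K(1/B))\}$, which is linear in $\epsilon$ until it reaches $1$. In general, with $\kappa=2B^2\epsilon/\gamma$,
\begin{equation}\label{eq:sandwich}
\min\Big\{1,\Psi\Big(\tau,\frac{\kappa}{1+B^{-2}}\Big)\Big\}\le L^{\max}\le\Psi(\tau,\kappa),
\end{equation}
so the term $\sqrt{\tau\kappa}$ is necessary. For the hinge loss, the improvement comes from scaling up the witness. The extra margin absorbs small prediction errors on contexts that the witness classifies well.

\subsection{Learned word embeddings}

In practice $\Phi$ is trained together with $f$, so we now measure suboptimality against $\ell^*_d$. This asks more than optimality for a fixed $\Phi$. Some requirement on $\Phi$ is unavoidable, because every $f$ is optimal for $\Phi=0$. The following is our main theorem.

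\begin{theorem}\label{thm:main}
Let $(f,\Phi)$ have width $d$ and satisfy $\lx(f,\Phi)\le\ell^*_d+\epsilon$. Then every $(\tau,B)$-natural task satisfies
\[
\lT(p_f)\le\Psi\Big(\tau,\frac{2B^2(\epsilon+g_d)}{\gamma}\Big).
\]
In particular, for each $\eta>0$ there is a set of at most $M(\eta)\le(\log V)/\eta$ widths, depending only on $\eta$ and the language, outside which all such models and tasks satisfy
\[
\lT(p_f)\le\tau+\sqrt{\tau\kappa}+\kappa,\qquad \kappa=2B^2(\epsilon+\eta)/\gamma .
\]
\end{theorem}

We note some consequences.
\begin{itemize}
\item With $\eta=\epsilon$, the span condition is removed at the cost of doubling $\epsilon$ and excluding at most $I_L/\epsilon$ widths.
\item At least $90\%$ of the widths $d\in\{D+1,\dots,2D\}$ have $g_d\le10I_L/D$. At these widths, a $(0,B)$-natural task is solved with loss $O\big(B^2(\epsilon+I_L/d)/\gamma\big)$, however large $\ell^*_d-\ell^*$ is.
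\item The proof uses only multiples of the witness as classifiers. If the witness involves a few indicative words, their predicted probabilities suffice.
\end{itemize}

The proof considers the tilted predictions $p_{f(s)}(w)e^{t(s)v(w)/B}$, renormalized, where $v$ is the witness. Let $G$ be the largest decrease in cross-entropy obtainable by choosing $t(s)$ for each context. The tilted model has width $d+1$ regardless of $v$. The argument then has three steps:
\begin{align*}
G&\le\lx(f,\Phi)-\ell^*_{d+1}\le\epsilon+g_d&&\text{(Lemma~\ref{lem:budget})},\\
\sigma^2:=\E_{\pT}\big(v^\top(p_{f(s)}-p^*_s)\big)^2&\le2B^2G/\gamma&&\text{(Lemma~\ref{lem:pinsker})},\\
\lT(p_f)&\le\Psi(\tau,\sigma^2)&&\text{(Lemma~\ref{lem:selfbound})}.
\end{align*}

\subsection{The number of exceptional widths is optimal}

Theorem~\ref{thm:main} allows about $B^2\log(V/B^2)$ widths to fail on tasks of margin $1/B$. This many can fail, even with an arbitrarily small optimization error and an arbitrary nonlinear classifier.

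\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1/2)$ there are $c,C>0$ such that the following holds. For all $B\ge C$, $V\ge CB^2$ and $\epsilon>0$, there is a language with $V$ words and finitely many contexts in which every width
\[
1\le d\le cB^2\log(V/B^2)
\]
admits a model $(f,\Phi)$ and a task $\cT$ with these properties:
\begin{enumerate}
\item[(i)] $\lx(f,\Phi)\le\ell^*_d+\epsilon$;
\item[(ii)] $\cT$ is $(0,B)$-natural for the hinge loss, with $\gamma\ge1-\alpha$;
\item[(iii)] every predictor that is a function of $f(s)$ has classification error at least $1/2-\alpha$ and hinge loss at least $1-2\alpha$ on $\cT$.
\end{enumerate}
\end{theorem}

In this language, the next word is either uniformly random or copied from the context, with weights that decay geometrically from one block of the context to the next. Cross-entropy depends on $p^*_s$ only through $\Phi p^*_s$, so a nearly optimal $f$ can be a function of a fine quantization of this vector. The geometric weights make the law of the vector nearly self-similar. As a result, its quantization carries only $O(d)$ nats about the heaviest block. That block has $\Theta(B^2)$ words, and locating a constant fraction of them takes $\Omega(B^2\log(V/B^2))$ nats.

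\begin{corollary}\label{cor:count}
Fix $0<\epsilon\le1/(16B^2)$ and use the hinge loss. Say that width $d$ \emph{fails} if there are a model with $\lx(f,\Phi)\le\ell^*_d+\epsilon$ and a $(0,B)$-natural task with $\gamma\ge1/2$ such that $\lT(p_f)>1/2$. When $B$ and $V/B^2$ exceed an absolute constant, the largest number of failing widths over all languages on $V$ words is $\Theta(B^2\log(V/B^2))$.
\end{corollary}

\section{Extensions}\label{sec:ext}

\subsection{A guarantee at every width}

Theorem~\ref{thm:main} does not say which widths are exceptional. We can replace $g_d$ by a quantity that is measurable from the trained model. For $z\in\R^V$, let $\|z\|_\circ=\frac12(\max_wz(w)-\min_wz(w))$.

\begin{theorem}\label{thm:every}
Let $(f,\Phi)$ have width $d$ and satisfy $\lx(f,\Phi)\le\ell^*_d+\epsilon$. Suppose $R^2=\E_s\|\Phi^\top f(s)\|_\circ^2$ is finite. Then every $(\tau,B)$-natural task satisfies
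\[
\lT(p_f)\le\Psi\Big(\tau,\frac{6B^2}{\gamma}\Big(\epsilon+\frac{R^2}{d}\Big)\Big).
\]
\end{theorem}

For example, if all predicted probabilities are at least $V^{-a}$, then $R\le\frac a2\log V$. The proof uses leverage scores to find a direction of $f$ whose removal changes the logits by at most $R/\sqrt d$ in root mean square. The freed dimension is then given to the witness.

\subsection{Refined distribution shift and other losses}

The bounds stated with $\Psi$ use $\gamma$ only through the inequality
\[
\gamma\,\E_{\pT}\big(v^\top(p_s-p^*_s)\big)^2\le\E_s\big(v^\top(p_s-p^*_s)\big)^2
\]
for the witness $v$. Any positive number that satisfies it can replace $\gamma$. The refined transferability coefficient of SMA does so for witnesses in the row span of $\Phi$, so their Theorem~5.1 is sharpened in the same way.

For an arbitrary $1$-Lipschitz loss, the witness has loss at most $\tau+\sigma$ on the model's probabilities, by Cauchy--Schwarz. Theorems~\ref{thm:main} and~\ref{thm:every} therefore hold for all such losses with $\tau+\sqrt\kappa$ in place of $\Psi(\tau,\kappa)$ and of $\tau+\sqrt{\tau\kappa}+\kappa$.

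\section{Conclusions and future work}

When word embeddings are trained, the cost of the softmax bottleneck on natural tasks is controlled by the gain from one more dimension. These gains sum to at most $\log V$, so nearly optimal models solve all natural tasks at most widths. We also found the exact cost of a cross-entropy gap for the hinge loss, and the order of the number of widths that can fail.

Several questions remain. We do not know whether failing widths can lie far above $B^2\log V$. By Theorem~\ref{thm:every}, an example with small $\epsilon$ would need large logits. Our lower bound on the number of failing widths is for constant $\gamma$, and the best dependence of this number on $\gamma$ is open. Finally, like SMA, we work with population losses and unrestricted feature maps. It would be useful to know how the gains $g_d$ behave for practical architectures.

\appendix

\section{Overview}

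Section~\ref{app:upper} proves the upper bounds and the exact worst case. Section~\ref{app:lower} proves the lower bound on width. Section~\ref{app:props} proves Propositions~\ref{prop:gain} and~\ref{prop:obstacles}. Besides the chain rule and the data processing inequality, we use four standard facts.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $X$ takes values in an interval of length $2r$, then $\log\E e^X\le\E X+r^2/2$.
\item \emph{Hoeffding's inequality.} A $\mathrm{Binomial}(n,1/2)$ variable is at most $n/4$ with probability at most $e^{-n/8}$.
\item \emph{Sauer's lemma for halfspaces.} For $a_1,\dots,a_n\in\R^d$ with $n\ge d$, there are at most $(en/d)^d$ sets of the form $\{i:\theta^\top a_i\ge0\}$.
\item \emph{The central binomial bound.} A sum of $k$ independent uniform signs takes any given value with probability at most $k^{-1/2}$.
\end{itemize}
Subtracting the same vector from every column of $\Phi$ does not change the model. We say that $\Phi$ is \emph{centered} if $\Phi\one=0$.

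\section{Proofs of the guarantees}\label{app:upper}

\subsection{From cross-entropy to classification loss}

Fix a model $p$ with finite cross-entropy, and let $\Delta_s=p_s-p^*_s$. For $u\in[-1,1]^V$ define
\[
G_s(u)=\sup_{t\in\R}\Big\{t\,u^\top p^*_s-\log\sum_wp_s(w)e^{tu(w)}\Big\},\qquad G(u)=\E_sG_s(u).
\]
Taking $t=0$ shows that $G_s(u)\ge0$. Hence $\E_{\pT}G_s(u)\le G(u)/\gamma$.

\begin{lemma}\label{lem:budget}
(a) $G(u)\le\lx(p)-\ell^*$.

(b) If $p=p_f$ and $u$ is in the row span of $\Phi$, then $G(u)\le\lx(f,\Phi)-\ell^*(\Phi)$.

(c) If $p=p_f$ has width $d$, then $G(u)\le\lx(f,\Phi)-\ell^*_{d+1}$ for every $u$.
\end{lemma}

\begin{proof}
Let $p^t_s(w)\propto p_s(w)e^{tu(w)}$. The expression in braces equals $\CE(p^*_s,p_s)-\CE(p^*_s,p^t_s)$. Part (a) follows from $\CE(p^*_s,p^t_s)\ge\CE(p^*_s,p^*_s)$. If $u=\Phi^\top\lambda$, then $p^t_s=p_{f(s)+t\lambda}$, which gives (b). For (c), append the row $u^\top$ to $\Phi$ to obtain $\Phi'$, and append a zero coordinate to $f$. The predictions are unchanged. Now apply (b) and use $\ell^*(\Phi')\ge\ell^*_{d+1}$.
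\end{proof}

The next lemma is the directional form of the softmax Pinsker inequality of SMA.

\begin{lemma}\label{lem:pinsker}
$(u^\top\Delta_s)^2\le2G_s(u)$. Consequently $\E_{\pT}(v^\top\Delta_s)^2\le2B^2G(v/B)/\gamma$ whenever $\|v\|_\infty\le B$.
\end{lemma}

\begin{proof}
By Hoeffding's lemma, $G_s(u)\ge-t\,u^\top\Delta_s-t^2/2$ for all $t$. Take $t=-u^\top\Delta_s$.
\end{proof}

For a $(\tau,B)$-natural task with witness $v$, define
\[
L_v=\inf_{a\ge0}\E_{\pT}\,\ell(a\,y\,v^\top p_s).
\]
Then $\lT(p)\le L_v\le\ell(0)\le1$. If $p=p_f$ and $v=\Phi^\top\lambda$, then also $\lT(\Phi p_f)\le L_v$.

\begin{lemma}\label{lem:selfbound}
If $\E_{\pT}(v^\top\Delta_s)^2\le\sigma^2$, then $L_v\le\Psi(\tau,\sigma^2)$.
\end{lemma}

\begin{proof}
Let $m=y\,v^\top p^*_s$ and $\hat m=y\,v^\top p_s$. All expectations are over $\pT$. A number $L\ge0$ satisfies $L\le\tau+\sigma\sqrt L$ if and only if $L\le\Psi(\tau,\sigma^2)$.

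\emph{Hinge loss.} Let $0<b<1$. Since $(z-b)_+\le z^2/(4b)$ for all real $z$,
\[
(1-b)\Big(1-\frac{\hat m}{1-b}\Big)_+\le(1-m)_++(m-\hat m-b)_+\le(1-m)_++\frac{(m-\hat m)^2}{4b}.
\]
Taking expectations gives $L_v\le\tau+bL_v+\sigma^2/(4b)$. This inequality is trivial for $b\ge1$. Taking the infimum over $b>0$ gives $L_v\le\tau+\sigma\sqrt{L_v}$.

\emph{Logistic loss.} We have $|\ell'(z)|=e^{-z}/(1+e^{-z})\le\min\{1,\ell(z)\}$, so $\ell'(z)^2\le\ell(z)$. Convexity gives $\ell(\hat m)\le\ell(m)+\ell'(\hat m)(\hat m-m)$. By Cauchy--Schwarz, $L_1=\E\ell(\hat m)$ satisfies $L_1\le\tau+\sigma\sqrt{L_1}$. Thus $L_v\le L_1\le\Psi(\tau,\sigma^2)$.
\end{proof}

\begin{lemma}\label{lem:exact}
For the hinge loss, if $G(v/B)\le\epsilon$ and $L_v>\tau$, then
\[
L_v\,K\Big(\frac{L_v-\tau}{BL_v}\Big)\le\frac\epsilon\gamma .
\]
\end{lemma}

\begin{proof}
Let $u=v/B$, $x=y\,u^\top p^*_s$ and $\hat x=y\,u^\top p_s$, and fix $t\ge0$. By convexity, $e^{tz}\le\cosh t+z\sinh t$ for $z\in[-1,1]$. Using the parameter $yt$ in the definition of $G_s$, and then $\log(1+z)\le z$, we get
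\[
G_s(u)\ge tx-\log(\cosh t+\hat x\sinh t)\ge tx-\log\cosh t-\hat x\tanh t .
\]
Put $D=t/B-\log\cosh t$. Rearranging,
\[
D-\hat x\tanh t\le G_s(u)+\frac tB(1-Bx)_+ .
\]
The right side is nonnegative, so it also bounds the positive part of the left side. If $D>0$, that positive part is $D$ times the hinge loss of the classifier $\frac{\tanh t}{BD}v$. Taking expectations over $\pT$ yields
\[
DL_v\le\epsilon/\gamma+t\tau/B .
\]
This holds trivially if $D\le0$. Hence, for all $t\ge0$,
\[
L_v\Big(t\,\frac{L_v-\tau}{BL_v}-\log\cosh t\Big)\le\frac\epsilon\gamma .
\]
Since $L_v>\tau$, negative values of $t$ do not affect the supremum that defines $K$.
\end{proof}

\subsection{Proofs for fixed word embeddings}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In both settings, Lemma~\ref{lem:budget} gives $G(v/B)\le\epsilon$, and $L\le L_v$. Lemmas~\ref{lem:pinsker} and~\ref{lem:selfbound} give the first claim.

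The function $x\mapsto xK((1-\tau/x)/B)$ is continuous and increasing on $(\tau,1]$, and it tends to $0$ as $x\downarrow\tau$. So $L^{\max}$ is well defined. Lemma~\ref{lem:exact} and $L_v\le1$ give $L\le L^{\max}$.

To show that the bound is attained, write $q=L^{\max}$. Take two words and $\Phi=(1,-1)$. A distribution $p$ on the two words is determined by its mean $\Phi p$, and $\Phi p_\theta=\tanh\theta$. There are five contexts, namely $a_y$ and $b_y$ for $y=\pm1$, and $o$:
\[
\begin{array}{c|cccc}
s&\text{label}&\pT(s)&\Phi p^*_s&f(s)\\\hline
a_y&y&(1-q)/2&y/B&\tanh^{-1}(y/B)\\
b_y&y&q/2&y(1-\tau/q)/B&0\\
o&&0&0&0
\end{array}
\]
Let $p_L$ equal $\gamma\pT$ on the first four contexts, with mass $1-\gamma$ on $o$. The witness $v=B\Phi^\top$ has hinge loss $q\cdot\tau/q=\tau$. The model is exact except on $b_{\pm1}$, where it is uniform. Therefore
\[
\lx(f,\Phi)-\ell^*=\gamma q\,K\big((1-\tau/q)/B\big)\le\epsilon,
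\]
and the hypotheses of both settings hold. Any predictor based on the model takes a common value $z$ on $b_{+1}$ and $b_{-1}$. Since $(1-z)_++(1+z)_+\ge2$, its loss is at least $q$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sandwich}]
The series $K(z)=\sum_{j\ge1}z^{2j}/(2j(2j-1))$ and the value $K(1)=\log2<1$ give
\[
z^2/2\le K(z)\le(1+B^{-2})\,z^2/2\qquad\text{for }|z|\le1/B .
\]
So the constraint defining $L^{\max}$ implies $(x-\tau)^2\le\kappa x$, and it is implied by $(x-\tau)^2\le\kappa x/(1+B^{-2})$.
\end{proof}

\subsection{Proofs for learned word embeddings}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v$ be any witness. Lemma~\ref{lem:budget}(c) gives
\[
G(v/B)\le\big(\lx(f,\Phi)-\ell^*_d\big)+\big(\ell^*_d-\ell^*_{d+1}\big)\le\epsilon+g_d .
\]
Lemmas~\ref{lem:pinsker} and~\ref{lem:selfbound} give the first claim. For the second, exclude the set $\{d:g_d>\eta\}$ and apply Proposition~\ref{prop:gain}.
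\end{proof}

For Theorem~\ref{thm:every}, discard the contexts with $p_L(s)=0$, center $\Phi$, and write $z_s=\Phi^\top f(s)$. Centering does not change $R$. Any family of logit vectors that spans at most $d$ dimensions defines a model of width $d$.

\begin{lemma}\label{lem:remove}
There are vectors $b_s\in U:=\mathrm{span}\{z_s\}$ such that $\E_s\|b_s\|_\circ^2\le R^2/d$ and the vectors $z_s-b_s$ span at most $d-1$ dimensions.
\end{lemma}

\begin{proof}
If $\dim U<d$, take $b_s=0$. Otherwise $\Phi$ has rank $d$ and the vectors $f(s)$ span $\R^d$. Since $\Phi$ is centered, $\theta\mapsto\|\Phi^\top\theta\|_\circ$ is then a norm. Hence $\Sigma=\E_sf(s)f(s)^\top$ is finite and invertible.

The leverage score $\lambda(s)=f(s)^\top\Sigma^{-1}f(s)$ has mean $d$, and $\|z_s\|_\circ^2$ has mean $R^2$. So some $s_0$ satisfies $\lambda(s_0)>0$ and $\|z_{s_0}\|_\circ^2\le\lambda(s_0)R^2/d$. Define
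\[
\beta(s)=\frac{f(s)^\top\Sigma^{-1}f(s_0)}{\lambda(s_0)},\qquad b_s=\beta(s)z_{s_0}.
\]
Then $\E_s\beta(s)^2=1/\lambda(s_0)$, which gives the norm bound. Every vector $f(s)-\beta(s)f(s_0)$ is orthogonal to $\Sigma^{-1}f(s_0)\ne0$, which gives the dimension bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Let $u=v/B$, $\delta^2=\E_s(u^\top\Delta_s)^2$ and $a=R/\sqrt d$. We claim that $\delta^2\le6(\epsilon+a^2)$. We may assume $\delta>a$.

Adding a vector $h$ to the logits at $s$ changes the cross-entropy there by
\[
-h^\top p^*_s+\log\sum_wp_{f(s)}(w)e^{h(w)}\le h^\top\Delta_s+\tfrac12\|h\|_\circ^2,
\]
by Hoeffding's lemma. Take $b_s$ from Lemma~\ref{lem:remove}, and put $t=\delta-a$ and $r(s)=-t\,u^\top\Delta_s/\delta$. Both families of logits
\[
z_s+b_s\qquad\text{and}\qquad z_s-b_s+r(s)u
\]
span at most $d$ dimensions. So neither lowers the loss by more than $\epsilon$. Using $\E_sr(s)^2=t^2$, $\|u\|_\circ\le1$ and Minkowski's inequality, we obtain
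\begin{align*}
-\epsilon&\le\E_s[b_s^\top\Delta_s]+\tfrac12a^2,\\
-\epsilon&\le-\E_s[b_s^\top\Delta_s]-t\delta+\tfrac12(a+t)^2 .
\end{align*}
Adding these and substituting $\delta=a+t$ gives $t^2\le4\epsilon+2a^2$. Hence
\[
\delta^2=(a+t)^2\le3a^2+\tfrac32t^2\le6(\epsilon+a^2).
\]
Finally, $\E_{\pT}(v^\top\Delta_s)^2\le B^2\delta^2/\gamma$, and Lemma~\ref{lem:selfbound} applies.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\subsection{The language}

Given $\alpha$, set $\mu=\alpha^2/20$ and fix an integer $N\ge2$ with $2/(N^2-1)\le\mu^3/4$. Set
\[
c=\frac{\mu^5}{512\log(N+3)},\qquad k=\Big\lfloor\frac{\mu^2B^2}{16}\Big\rfloor .
\]
Choose $C>1$, depending only on $\alpha$, such that $24/C\le\mu^3/4$ and $4\log2/\log C\le\mu^3/4$, and such that $B\ge C$ implies $k\ge\max\{\mu^{-2},\mu^2B^2/32\}$. Since $k\le B^2$, the hypotheses of Theorem~\ref{thm:lower} give
\begin{equation}\label{eq:params}
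\frac{4d\log(N+3)}{k\log(V/k)}+\frac{4\log2}{\log(V/k)}+\frac{24k}{V}+\frac2{N^2-1}\le\mu^3,
\end{equation}
because each term is at most $\mu^3/4$. Finally, let $\rho=\epsilon/(V^{3/2}\log V)$ and choose $J\ge1$ with $N^{-J}\le\rho$.

A context $s$ consists of blocks $s^0,\dots,s^J$ of $k$ words each. Under $p_L$ all these words are independent and uniform. Let $q_j$ be the empirical distribution of block $j$, and let $\nu$ be the uniform distribution on $\cW$. Define
\[
x_s=\sum_{j=0}^JN^{-j}(q_j-\nu),\qquad p^*_s=\nu+\tfrac14x_s .
\]
Since $\sum_jN^{-j}\le2$, this is a probability vector with all entries at least $1/(2V)$. The language does not depend on $d$. We will use that $q_j-\nu$ has mean zero, that $\|q_j-\nu\|_2\le1$, and that $\E\|q_j-\nu\|_2^2\le1/k$.

\subsection{A nearly optimal model that retains little information}

Fix $d$, and take a centered model $(f_0,\Phi)$ of width $d$ with loss at most $\min\{\ell^*_d+\epsilon/2,\log V\}$. Such a model exists because the uniform model has loss $\log V$. Let the rows of $A$ be an orthonormal basis of the row span of $\Phi$. There are at most $\min\{d,V\}$ rows, and $A\one=0$. Define
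\[
Z(s)=\lfloor Ax_s/\rho\rfloor,
\]
with the floor taken in each coordinate. If $\Phi=0$, then $Z$ is constant.

\begin{lemma}\label{lem:quantize}
There is a feature map $f$ that depends on $s$ only through $Z(s)$ and satisfies $\lx(f,\Phi)\le\ell^*_d+\epsilon$.
\end{lemma}

\begin{proof}
Suppose $Z(s)=Z(s')$, and let $h=A^\top A(p^*_s-p^*_{s'})$. Then $\|h\|_\infty\le\|h\|_2\le\rho\sqrt V/4$. So $h\le\beta p^*_{s'}$ entrywise, where $\beta=\rho V^{3/2}/2=\epsilon/(2\log V)$.

For any $\theta$, the vector $-\log p_\theta$ is nonnegative and lies in the span of $\one$ and the rows of $A$. The vectors $h$ and $p^*_s-p^*_{s'}$ have the same inner product with every vector in this span. Hence
\[
\CE(p^*_s,p_\theta)=\CE(p^*_{s'},p_\theta)+h^\top(-\log p_\theta)\le(1+\beta)\,\CE(p^*_{s'},p_\theta).
\]
In each level set of $Z$, choose the context $s'$ that minimizes $\CE(p^*_{s'},p_{f_0(s')})$, and let $f$ equal $f_0(s')$ on that set. Then $\lx(f,\Phi)\le(1+\beta)\lx(f_0,\Phi)\le\ell^*_d+\epsilon$.
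\end{proof}

Below, $H$ denotes Shannon entropy and $I(\cdot\,;\cdot)$ denotes mutual information.

\begin{lemma}\label{lem:entropy}
$I(s^0;Z)\le d\log(N+3)$.
\end{lemma}

\begin{proof}
Let $T=\rho^{-1}A\sum_{j=0}^{J-1}N^{-j}(q_j-\nu)$. Then $Z=\lfloor T+\xi\rfloor$, where $\|\xi\|_\infty\le N^{-J}/\rho\le1$.

Fix a string $\omega\in\cW^k$ with empirical distribution $q_\omega$, and define the deterministic vector $t_\omega=\rho^{-1}A(q_\omega-\nu)$. Blocks $1,\dots,J$ are independent of block $0$ and have the same joint law as blocks $0,\dots,J-1$. So the conditional law of $Z$ given $s^0=\omega$ equals the unconditional law of
\[
Z_\omega=\lfloor t_\omega+T/N\rfloor .
\]
The value of $Z_\omega$ confines each coordinate of $T$ to an interval of length $N$, and hence each coordinate of $T+\xi$ to an interval of length $N+2$. This leaves at most $(N+3)^d$ possible values of $Z$. Therefore
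\[
H(Z)\le H(Z_\omega)+d\log(N+3)=H(Z\mid s^0=\omega)+d\log(N+3).
\]
Averaging over $\omega$ proves the lemma.
\end{proof}

Draw $Z$, and then draw $s$ and $s'$ independently from $p_L$ conditioned on this value. The pair is exchangeable, and each member has law $p_L$. Let $(w_1,\dots,w_k)$ and $(w'_1,\dots,w'_k)$ be their blocks of index $0$. Put
\[
\pi_i=\Pr\big(w_i\in\{w'_1,\dots,w'_k\}\big),\qquad\bar\pi=\frac1k\sum_{i=1}^k\pi_i .
\]

\begin{lemma}\label{lem:overlap}
$\bar\pi\log(V/k)\le(d/k)\log(N+3)+\log2$.
\end{lemma}

\begin{proof}
If $w_i$ and $s'$ were independent with the same marginals, the event defining $\pi_i$ would have some probability $\pi^0_i\le k/V$. Since $w_i\to Z\to s'$ is a Markov chain, two applications of data processing give
\[
I(w_i;Z)\ge I(w_i;s')\ge\pi_i\log\frac{\pi_i}{\pi^0_i}+(1-\pi_i)\log\frac{1-\pi_i}{1-\pi^0_i}\ge\pi_i\log\frac Vk-\log2 .
\]
The words $w_i$ are independent, so $\sum_iI(w_i;Z)\le I(s^0;Z)$. Sum over $i$ and apply Lemma~\ref{lem:entropy}.
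\end{proof}

\subsection{A natural task that the model cannot solve}

Let $u\in\{\pm1\}^V$ be uniform and independent of $(s,s')$. Define
\[
X=4\sqrt k\,u^\top p^*_s,\qquad X'=4\sqrt k\,u^\top p^*_{s'} .
\]

\begin{lemma}\label{lem:coupling}
There are independent random variables $S$ and $S'$, each distributed as $k^{-1/2}$ times a sum of $k$ independent uniform signs, with $\E(X-S)^2\le\mu^3$ and $\E(X'-S')^2\le\mu^3$.
\end{lemma}

\begin{proof}
Consider the $2k$ positions of the list $w_1,\dots,w_k,w'_1,\dots,w'_k$. Call a position \emph{repeated} if its word also occurs at another position of the list. Give each repeated position a fresh independent uniform sign. Give every other position the sign that $u$ assigns to its word. Call these signs $\chi_1,\dots,\chi_k,\chi'_1,\dots,\chi'_k$. Conditionally on $(s,s')$ they are independent and uniform, so they are also independent and uniform unconditionally. Let $S=k^{-1/2}\sum_i\chi_i$ and $S'=k^{-1/2}\sum_i\chi'_i$.

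Write $4p^*_s=q_0+r_s$, where $r_s=3\nu+\sum_{j\ge1}N^{-j}(q_j-\nu)$. Let $Q\subseteq\{1,\dots,k\}$ be the set of repeated positions in the first half of the list. Then
\[
X-S=k^{-1/2}\sum_{i\in Q}\big(u(w_i)-\chi_i\big)+\sqrt k\,u^\top r_s .
\]
Let $P$ be the number of ordered pairs $i\ne i'$ with $w_i=w_{i'}$. Given $(s,s')$, the first term has second moment $(2|Q|+P)/k$. We have $\E P\le k^2/V$ and $\E|Q|\le k\bar\pi+k^2/V$. So the second moment of the first term is at most $2\bar\pi+3k/V$. The second term has second moment
\[
k\,\E\|r_s\|_2^2\le\frac{9k}V+\frac1{N^2-1},
\]
because the vectors $q_j-\nu$ are independent with mean zero. Hence
\[
\E(X-S)^2\le4\bar\pi+\frac{24k}V+\frac2{N^2-1}\le\mu^3,
\]
by Lemma~\ref{lem:overlap} and \eqref{eq:params}. The bound for $X'$ follows by exchangeability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f$ from Lemma~\ref{lem:quantize}, so that (i) holds. Define $Y_u(s)=\sign(X)$ if $|X|\ge\mu$, and $Y_u(s)=0$ otherwise.

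The interval $[-2\mu,2\mu]$ contains at most $2\mu\sqrt k+1$ possible values of $S$. Thus $\Pr(|S|\le2\mu)\le2\mu+k^{-1/2}\le3\mu$. By Lemma~\ref{lem:coupling} and Markov's inequality, $\Pr(|X-S|>\mu)\le\mu$. So $Y_u(s)=\sign(S)\ne0$ outside an event of probability at most $4\mu$. The same holds for $s'$ and $S'$.

With the convention $\sign(0)=0$, independence and symmetry give $\E[\sign(S)\sign(S')]=0$. It follows that
\[
\Pr(Y_u(s)=0)\le4\mu,\qquad\E[Y_u(s)Y_u(s')]\le16\mu .
\]
For fixed $u$, conditional independence gives $\E[Y_u(s)Y_u(s')]=\E\big[\E[Y_u(s)\mid Z]^2\big]$. We can therefore fix a vector $u$ for which $Y=Y_u(s)$ satisfies
\begin{equation}\label{eq:goodu}
\Pr(Y=0)+\E\big[\E[Y\mid Z]^2\big]\le20\mu=\alpha^2 .
\end{equation}

Let $\cT$ draw $s$ from $p_L$ conditioned on $Y\ne0$, with label $y=Y$. Then $\gamma=\Pr(Y\ne0)\ge1-\alpha^2\ge1-\alpha$. On the support of the task, the vector $v=Bu$ satisfies
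\[
y\,v^\top p^*_s=\frac{B|X|}{4\sqrt k}\ge\frac{B\mu}{4\sqrt k}\ge1 .
\]
This proves (ii).

A function of $f(s)$ is a function of $Z$. For any $h$ with values in $[-1,1]$, Cauchy--Schwarz and \eqref{eq:goodu} give
\[
\E_{\pT}[y\,h(Z)]=\frac{\E\big[\E[Y\mid Z]\,h(Z)\big]}{\Pr(Y\ne0)}\le\frac{\alpha}{1-\alpha^2}\le2\alpha .
\]
So a classifier with values in $\{\pm1\}$ has error at least $1/2-\alpha$. Clipping a real-valued predictor to $[-1,1]$ does not increase its hinge loss, and the clipped predictor has hinge loss $1-\E_{\pT}[y\,h(Z)]\ge1-2\alpha$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Apply Theorem~\ref{thm:main} with $\eta=1/(16B^2)$. Then $\kappa\le1/2$, so the number of failing widths is at most $16B^2\big(1+\log(1+V/(16B^2))\big)$. Theorem~\ref{thm:lower} with $\alpha=1/5$ gives a language in which every width up to $cB^2\log(V/B^2)$ fails.
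\end{proof}

\section{Proofs of the supporting propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Let $\bar p=\E_sp^*_s$. The model of width one with $f\equiv1$ and $\phi_w=\log\bar p(w)$ has loss $H(\bar p)=\ell^*+I_L$. Words with $\bar p(w)=0$ are handled by letting $\phi_w\to-\infty$. Hence $\sum_{d\ge1}g_d\le\ell^*_1-\ell^*\le I_L$, and at most $I_L/\eta$ terms exceed $\eta$.

For the other bound, let $D=\lceil1/\eta\rceil$. Partition $\cW$ into at most $D$ classes of size at most $\lceil V/D\rceil\le1+\eta V$, and use the class indicators as rows of $\Phi$. In the limit, such a model can match the true probability of every class in every context, while being uniform within classes. By the chain rule, its KL divergence from $p^*_s$ is at most $\log(1+\eta V)$. So $\sum_{d\ge D}g_d\le\log(1+\eta V)$, and at most $\eta^{-1}\log(1+\eta V)$ widths $d\ge D$ have $g_d>\eta$. There are $D-1\le1/\eta$ smaller widths.
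\end{proof}

\begin{lemma}\label{lem:counting}
Let $a_1,\dots,a_n\in\R^d$ with $1\le d\le n/100$. For at least half of all $\chi\in\{\pm1\}^n$, every $\theta\in\R^d$ has $\chi_i\,\theta^\top a_i\le0$ for at least $n/4$ indices $i$.
\end{lemma}

\begin{proof}
Assign to $\theta$ the pattern whose $i$th entry is $+1$ if $\theta^\top a_i\ge0$ and $-1$ otherwise. By Sauer's lemma there are at most $(100e)^{n/100}\le e^{0.06n}$ patterns. A uniform $\chi$ differs from a given pattern in fewer than $n/4$ places with probability at most $e^{-n/8}$. Since $n\ge100$, the union bound over patterns is below $1/2$. At every index where $\chi$ differs from the pattern of $\theta$, we have $\chi_i\,\theta^\top a_i\le0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obstacles}]
(a) The new contexts are pairs $(s,\chi)$, where $s\sim p_L$ and $\chi\in\{\pm1\}^n$ is independent and uniform. The new words are triples $(w,i,b)\in\cW\times\{1,\dots,n\}\times\{\pm1\}$. The next word is $(w,i,\chi_i)$, where $w\sim p^*_s$ and $i$ is independent and uniform. This adds $\log2$ to the mutual information. A task extends by drawing $\chi$ uniformly, and its witness extends by ignoring $(i,b)$. The parameters $\tau,B,\gamma$ are unchanged.

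By the chain rule, the excess loss of a model of width $d$ is at least its log loss for predicting $b$ given $(w,i)$. This equals
\[
\E\log\Big(1+\exp\big(-\chi_i\,f(s,\chi)^\top a_{w,i}\big)\Big),\qquad a_{w,i}=\phi_{(w,i,+1)}-\phi_{(w,i,-1)} .
\]
Condition on $(s,w)$ and apply Lemma~\ref{lem:counting} to $a_{w,1},\dots,a_{w,n}$. With probability at least $1/8$ over $(\chi,i)$, the integrand is at least $\log2$.

(b) Let $s$ be uniform on $\cW$, and let the next word equal $s$. Take distinct unit vectors $\phi_w\in\R^2$ and $f(s)=t\phi_s$. Letting $t\to\infty$ shows that $\ell^*_2=\ell^*=0$. Every labeling $\chi\in\{\pm1\}^V$ of the contexts defines a $(0,1)$-natural task with witness $\chi$ and $\gamma=1$. Apply Lemma~\ref{lem:counting} to the vectors $h(s)$. For some labeling, every linear classifier has hinge loss at least $1$ on at least a quarter of the contexts.
\end{proof}

\end{document}
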